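# Restarting randomized Gram-Schmidt with reorthogonalization: sharp thresholds for the sketch distortion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The RGS-L2 process of Jang and Grigori builds an orthonormal basis by a sketched projection followed by one classical (RGS-L2C) or modified (RGS-L2M) Gram-Schmidt pass. They use it with deflated restarting, where part of the basis, with its rounding errors, passes from each cycle to the next. We determine how accurate the sketch must be for orthogonality to survive arbitrary restarts of this kind.

Assume that one fixed sketch embeds the computed subspaces with distortion $\epsilon$, that a numerical nonsingularity condition holds, and that the number of steps is not too large for the precision. Then the loss of orthogonality of RGS-L2C grows at most linearly with the number of steps if $\epsilon\le1/\sqrt2$. For every larger distortion, some periodic restart schedule amplifies a suitable initial defect of round-off size exponentially. For RGS-L2M such a schedule exists for every $\epsilon>0$. The instability of RGS-L2M also occurs in implicitly restarted Arnoldi with zero shifts, for a matrix chosen independently of a Gaussian sketch, with probability above $0.72$ for all large sketch sizes. Under the assumptions above, Pythagorean normalization gives linear growth for every $\epsilon<1$ at the same cost.

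**Keywords:** Randomized Gram-Schmidt process, Loss of orthogonality, Deflated restarting, Subspace embedding, Round-off error analysis

**MSC:** 65F25, 65F10, 65F15, 65G50, 68W20

## 1 Introduction

The randomized Gram-Schmidt process of Balabanov and Grigori [2] produces a basis whose sketch is orthonormal. Jang and Grigori [1] add one Euclidean pass and obtain $m$ vectors of length $n$ that are $l_2$ orthonormal, in $3nm^2$ flops. They state the same error bound for the classical and the modified pass, and they insert both into GMRES with deflated restarting (GMRES-DR) [3].

Their analysis concerns a single QR factorization. A restarted method keeps some combinations of its basis vectors and extends them, perhaps thousands of times. The sketched pass leaves each new vector at an angle to the basis whose cosine can be as large as the distortion $\epsilon$. The Euclidean pass therefore copies a fixed fraction of the existing defect into the new column. We ask: *for which $\epsilon$ does this inherited error remain under control?*

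The closest earlier results do not address this question. Gram-Schmidt with two Euclidean passes is analyzed in [4]. Smoktunowicz, Barlow and Langou [5] showed that the quadratic condition number bound for one classical pass depends on a Pythagorean normalization; see [6] for reorthogonalized block versions. Sketching followed by Cholesky QR is stable for $\epsilon\le1/2$ [7], and even for $\epsilon$ close to one [8]. Giraud and Langou [9] showed by examples that a reorthogonalization test based on the decrease of the norm can fail. All these works treat one factorization. Restarted randomized Krylov methods are studied in [10, 11], with bases that are not $l_2$ orthonormal.

In this paper we find the exact threshold for both variants of [1]. We also treat RGS-L2P, which is RGS-L2C with the normalization of [5]. The key observation is that a classical pass makes the defect of the basis block diagonal in the same splitting as the sketched inner product. Its size relative to that inner product can then be controlled through both expansions and restarts. The modified pass destroys this structure. Table 1 shows that restarts reverse the usual ranking of the two passes.

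| GS type | Without restarts | With arbitrary restarts |
|---|---|---|
| RGS-L2M | stable for $\epsilon<1$ | an unstable schedule for every $\epsilon>0$ |
| RGS-L2C | stable for $\epsilon<1/\sqrt2$; a counterexample for $\epsilon>\sqrt3/2$ | stable for $\epsilon\le1/\sqrt2$; an unstable schedule for every $\epsilon>1/\sqrt2$ |
| RGS-L2P | stable for $\epsilon<1$ | stable for $\epsilon<1$ |

Table 1: Summary of results. Stability assumes a fixed sketch and the embedding and smallness conditions of Theorem 1 or Corollary 1. The unstable schedules depend on the sketch and start from a suitable defect of round-off size.

We do not rely on the bounds of [1]. Their proofs use inequality (4.9) there, which bounds the residual of the first pass by a multiple of the unit round-off. That residual is at least the distance from the new column to the span of the earlier ones, so the inequality fails for well-conditioned input. Corollary 1 proves the bound stated in [1] for RGS-L2C when $\epsilon<1/\sqrt2$, and Theorem 4 shows that some restriction on $\epsilon$ is needed.

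Section 2 fixes notation. Section 3 describes the algorithms and their local errors. Section 4 proves the thresholds. Section 5 treats GMRES-DR and gives an unstable Arnoldi example whose input is independent of the sketch. Section 6 concludes.

## 2 Preliminary

Matrices are real, $\|\cdot\|$ is the $l_2$ norm, and $\bar u$ is the unit round-off of the standard rounding model [12]. The sketch is $\Theta\in\mathbb R^{t\times n}$, with $(x,y)_\Theta=(\Theta x,\Theta y)$ and $\|x\|_\Theta=\|\Theta x\|$. Bases have at most $m$ columns, where $m\le t\le n$. The *defect* of a basis $V$ is
$$E(V)=V^TV-I,$$
and $\|E(V)\|$ is its loss of orthogonality. We write $\operatorname{triu}$ for the upper triangular part including the diagonal, and $\operatorname{chol}$ for the upper Cholesky factor.

The symbol $\mathfrak p$ denotes a low degree polynomial in $n$ and $\|\Theta\|$. It may change from line to line, as may the positive constants $c$ and $C$. Unless stated otherwise, these constants and those in $O(\cdot)$ depend only on $\epsilon$.

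**Definition 1** ($\epsilon$-embedding)**.** *For $\epsilon<1$, $\Theta$ is an $\epsilon$-embedding for a subspace $\mathcal U$ if $|(x,y)-(x,y)_\Theta|\le\epsilon\|x\|\|y\|$ on $\mathcal U$. If $\Theta$ is injective on $\mathcal U$, its distortion there is the least $\epsilon$ for which a multiple of $\Theta$ is an $\epsilon$-embedding.*

The algorithms are invariant under scaling of $\Theta$. Distortion $1/\sqrt2$ means that $\Theta|_{\mathcal U}$ has condition number $1+\sqrt2$.

**Lemma 1.** *Let $\Theta$ be an $\epsilon$-embedding for $\mathcal V+\operatorname{span}\{u\}$, let $u$ be $\Theta$-orthogonal to $\mathcal V$, and let $P$ be the $l_2$ orthogonal projector onto $\mathcal V$. Then*
$$\|Pu\|\le\epsilon\|u\|,\qquad \|Pu\|_\Theta^2\le\frac{\epsilon^2}{1-\epsilon^2}\|u\|_\Theta^2 .$$

*Proof.* First, $\|Pu\|^2=(u,Pu)-(u,Pu)_\Theta\le\epsilon\|u\|\|Pu\|$.

Wielandt's inequality [13, Section 7.4] says that $l_2$ orthogonal vectors $x,v$ in the embedded space satisfy $|(x,v)_\Theta|\le\epsilon\|x\|_\Theta\|v\|_\Theta$. Take $x=Pu$ and $v=u-x$. Then $(x,v)_\Theta=-\|x\|_\Theta^2$ and $\|v\|_\Theta^2=\|u\|_\Theta^2+\|x\|_\Theta^2$. Hence $\|x\|_\Theta^2\le\epsilon^2(\|u\|_\Theta^2+\|x\|_\Theta^2)$. □

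## 3 Restarts in the randomized Gram-Schmidt process

### 3.1 RGS-L2 algorithms

We abbreviate the three variants by C, M and P.

**Algorithm 1** One RGS-L2 expansion

Input: basis $V=[v_1,\dots,v_j]$, vector $w\notin\operatorname{range}V$, sketch $\Theta$

1. $y=\arg\min_z\|\Theta Vz-\Theta w\|$; $u=w-Vy$.
2. For C and P: $s=V^Tu$; $v=u-Vs$.
   For M: $v=u$; for $i=1:j$, set $s_i=v_i^Tv$ and $v=v-s_iv_i$.
3. For C and M: $\rho=\|v\|$.
   For P: $\rho=(\|u\|^2-\|s\|^2)^{1/2}$.
4. Return $[V,q]$ with $q=v/\rho$, so that $w=V(y+s)+\rho q$.

The three variants have the same leading cost. A *restart* replaces $V$ by $VZ$, where $Z$ has orthonormal columns. As in [1, Algorithm 3], the retained vectors are not orthonormalized again.

### 3.2 Local errors

**Definition 2** (Run)**.** *A run with errors $(\eta,\tau)$ is a sequence of bases in which each $V_+$ comes from its predecessor $V$ by one of two operations.*

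*In an expansion by $w\notin\operatorname{range}V$, we have $V_+=[V,q]$. Put $u_*=w-V(\Theta V)^\dagger\Theta w$. We require that, for some $s$ and some $\rho>0$, the vector $u:=Vs+\rho q$ satisfies*
$$\max\{\|u-u_*\|,\|u-u_*\|_\Theta\}\le\tau\|u_*\|,\tag{3.1}$$
$$\|(I+L)s-V^Tu\|\le\eta\|u\|,\tag{3.2}$$
$$\big|\|q\|^2-1\big|\le\eta\quad\text{(C, M)},\qquad \big|\|u\|^2-\|s\|^2-\rho^2\big|\le\eta\|u\|^2\quad\text{(P)}.\tag{3.3}$$
*Here $L=0$ for C and P, and $L$ is the strictly lower triangular part of $E(V)$ for M.*

*In a restart, we have*
$$V_+=VZ+\Delta,\qquad Z^TZ=I,\quad\|\Delta\|\le\eta,\quad\|\Theta\Delta\|\le\tau.\tag{3.4}$$

*The run is $\epsilon$-embedded if $\Theta$ is an $\epsilon$-embedding for the range of every basis, and for the range of $[V,w]$ at every expansion.*

The vectors $w$ and matrices $Z$ may depend on everything computed earlier. The next lemma shows that floating-point arithmetic produces a run, and that the conditioning of the input enters only $\tau$.

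**Lemma 2.** *Suppose that each sketch $\Theta x$ is computed with error at most $\mathfrak p\bar u\|x\|$, including the sketches of retained vectors, and that the least squares solver is backward stable. Let $\|E(V)\|\le c$, let $\Theta$ be an $\epsilon$-embedding for $\operatorname{range}[V,w]$, and put*
$$\chi=\|w\|/\operatorname{dist}(w,\operatorname{range}V).$$
*If $\mathfrak p\chi\bar u\le c$, then Algorithm 1 does not break down, and it satisfies (3.1)–(3.3) with $\eta=Cn\sqrt m\,\bar u$ and $\tau=C\mathfrak p\chi\bar u$. Moreover, $\|u-u_*\|\le C\mathfrak p\bar u\|w\|$.*

*A restart whose matrix is computed by Householder QR satisfies (3.4) with $\eta=Cm^{5/2}\bar u$ and $\tau=C\mathfrak p\bar u$.*

*Proof.* The computed $\hat y$ solves a least squares problem whose data are within $\mathfrak p\bar u$ of $\Theta V$ and within $\mathfrak p\bar u\|w\|$ of $\Theta w$. The singular values of $\Theta V$ lie in $[c,C]$, so $\|\hat y-y\|\le C\mathfrak p\bar u\|w\|$. The computed result $\hat u$ of Line 1 therefore satisfies
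$$\|\hat u-u_*\|\le C\mathfrak p\bar u\|w\|\le C\mathfrak p\chi\bar u\|u_*\|.$$

The standard bounds for inner products and vector updates [12, Chapter 3] give, for the computed $s$ and $\hat v$,
$$\hat u=Vs+\hat v+O(m^{3/2}\bar u)\|\hat u\|,\qquad (I+L)s=V^T\hat u+O(n\sqrt m\,\bar u)\|\hat u\|.$$
For M we have used $\|I-v_iv_i^T\|\le1$ to bound the intermediate vectors.

By Lemma 1, $\operatorname{dist}(\hat u,\operatorname{range}V)\ge c\|\hat u\|$. Thus $\hat v\ne0$, and the radicand in variant P is positive. The division in Line 4 gives $\rho q=\hat v+O(\bar u)\|\hat u\|$, so $u=\hat u+O(m^{3/2}\bar u)\|\hat u\|$. This proves (3.1), (3.2) and the bound on $\|u-u_*\|$. Squared norms are computed with relative error $O(n\bar u)$, which gives (3.3).

Finally, a computed Householder factor is within $O(m^{5/2}\bar u)$ of a matrix with orthonormal columns [12, Chapter 19]. Multiplying $V$ by it adds an error $O(m^2\bar u)$. □

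## 4 Loss of orthogonality

### 4.1 Stability of RGS-L2C and RGS-L2P

**Theorem 1.** *Consider an $\epsilon$-embedded run of $N$ operations with errors $(\eta,\tau)$ and initial loss of orthogonality $e_0$. Suppose $e_0+N\eta+N\tau\le c$. Then every basis of the run satisfies*
$$\|I-V^TV\|\le C(e_0+N\eta)\tag{4.1}$$
*in each of the following cases:*

1. *variant P and $\epsilon<1$;*
2. *variant C and $\epsilon<1/\sqrt2$;*
3. *variant C and $\epsilon=1/\sqrt2$, provided also that $N(e_0+N\eta)\le c$.*

For the proof, we view the defect as a bilinear form on $\operatorname{range}V$ and measure it in the sketched norm:
$$D(Va,Vb)=(Va,Vb)-(a,b),\qquad \omega(V)=\max_{0\ne x\in\operatorname{range}V}\frac{|D(x,x)|}{\|x\|_\Theta^2}.$$
Write $E=E(V)$. The embedding gives $\omega\le2\|E\|/(1-\epsilon)$ if $\|E\|\le1/2$. It also gives $\|E\|\le2\omega(1+\|E\|)$, so that $\|E\|\le3\omega$ if $\omega\le1/6$. In an expansion, the new form $D_+$ extends $D$.

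**Lemma 3.** *Consider one operation of an $\epsilon$-embedded run of variant C or P, with $\omega,\eta,\tau\le c$. In an expansion,*
$$|D_+(x,u)|\le C\eta\|x\|\|u\|\qquad(x\in\operatorname{range}V),\tag{4.2}$$
$$D_+(u,u)=O(\eta)\|u\|^2-\begin{cases}D(Vs,Vs)&\text{for C},\\0&\text{for P},\end{cases}\tag{4.3}$$
*and $Vs=Pu_*+O(\omega+\eta+\tau)\|u\|$, where $P$ projects orthogonally onto $\operatorname{range}V$. For both kinds of operation,*
$$\omega_+\le(1+C\tau)\max\{1,\gamma+C\omega\}\,\omega+C\eta,\tag{4.4}$$
*where $\gamma=\epsilon^2/(1-\epsilon^2)$ for C and $\gamma=0$ for P.*

Relation (4.2) and case P of (4.3) restate the computation of the Cholesky residual in [5]. The new ingredient is their comparison with the sketched inner product.

*Proof.* Consider an expansion. By Lemma 1 and (3.1), $u\notin\operatorname{range}V$, so $V_+$ has full rank. The coordinates of $u$ in this basis are $(s,\rho)$. Hence
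$$D_+(Va,u)=a^T(V^Tu-s),\qquad D_+(u,u)=\|u\|^2-\|s\|^2-\rho^2 .$$
This gives (4.2) and case P of (4.3). For C, (3.2) and (3.3) give
$$\rho^2=\|u-Vs\|^2+O(\eta)\|u\|^2=\|u\|^2-2\|s\|^2+\|Vs\|^2+O(\eta)\|u\|^2,$$
which is the other case of (4.3). The formula for $Vs$ follows from (3.1), (3.2) and $\|VV^T-P\|=\|E\|$.

Applying Lemma 1 to $u_*$, we get
$$|D_+(u,u)|\le\big[(\gamma+C\omega+C\tau)\omega+C\eta\big]\|u\|_\Theta^2 .$$
Together with (4.2), this shows that for $x\in\operatorname{range}V$ and $\alpha\in\mathbb R$,
$$|D_+(x+\alpha u,x+\alpha u)|\le\big[\max\{1,\gamma+C\omega+C\tau\}\omega+C\eta\big]\big(\|x\|_\Theta^2+\alpha^2\|u\|_\Theta^2\big).$$
Since $(x,u_*)_\Theta=0$, (3.1) implies
$$\|x\|_\Theta^2+\alpha^2\|u\|_\Theta^2\le(1+C\tau)\|x+\alpha u\|_\Theta^2 .$$
This proves (4.4) for an expansion.

For a restart, $\|Za\|=\|a\|$, so (3.4) gives
$$\big|\|V_+a\|^2-\|a\|^2\big|\le\omega\|VZa\|_\Theta^2+C\eta\|a\|^2\le\big[(1+C\tau)\omega+C\eta\big]\|V_+a\|_\Theta^2 .\qquad\square$$

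*Proof of Theorem 1.* Let $\omega_i$ be the value after $i$ operations, and put $M=2(\omega_0+CN\eta)$ with $C$ from (4.4). Suppose $\omega_i\le M$ for $i<j$.

In cases 1 and 2 we have $\gamma<1$, so the maximum in (4.4) equals one when $c$ is small. In case 3 it is at most $1+CM$, and $NM$ is small. In every case, any product of at most $N$ of the factors multiplying $\omega$ in (4.4) is at most $2$. Unrolling the recurrence gives $\omega_j\le M$. The comparison between $\omega$ and $\|E\|$ yields (4.1). □

Without restarts, it is enough to embed the range of the input.

**Corollary 1.** *Let $\Theta$ be an $\epsilon$-embedding for the range of $W\in\mathbb R^{n\times m}$, and let $\mathfrak p\bar u\kappa(W)\le c$. Orthogonalize the columns of $W$ in the arithmetic of Lemma 2. The loss of orthogonality is at most $Cnm^{3/2}\bar u$ for C if $\epsilon<1/\sqrt2$, and for P if $\epsilon<1$. For M and $\epsilon<1$, it is at most $C\mathfrak p\bar u$.*

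*Proof.* Fix $\epsilon'$ strictly between $\epsilon$ and the relevant upper limit, and argue by induction on the number of columns. Each expansion satisfies
$$\operatorname{range}[V,q]=\operatorname{range}[V,w+u-u_*].$$
By Lemma 2, every space encountered is thus spanned by leading columns of a matrix within $C\mathfrak p\bar u\|W\|$ of $W$. It is therefore $\epsilon'$-embedded, and $\chi\le2\kappa(W)$. For C and P, Theorem 1 closes the induction.

For M, (3.1) shows that the vectors $u$ from different steps have $\Theta$-cosines $O(\tau)$. After column scaling by powers of the base, the computed vectors $\hat u$ hence form a matrix of condition number $\kappa\le C$. The second passes are exactly modified Gram-Schmidt applied to this matrix. Björck's bound $\|E\|\le\mathfrak p\bar u\kappa$ [14], valid when its right side is small, closes the induction. □

### 4.2 Periodic restart schedules

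In Sections 4.2, 4.3 and 5.2, constants may depend on $\Theta$ and on the schedule. They do not depend on $\eta$, $\sigma$ or the cycle number $\ell$.

Let $\Theta$ be injective on a subspace of dimension $k+1$. Let $Y_\ell=[X_\ell,x_\ell]$ be a sequence of orthonormal bases of this subspace with period $p$, where $X_\ell$ has $k$ columns. The associated *schedule* performs, in cycle $\ell$, an expansion by $w=x_\ell$ and then a restart with $Z_\ell=Y_\ell^TX_{\ell+1}$. In exact arithmetic it carries $X_\ell$ to $X_{\ell+1}$, and every expansion has $\chi=1$. Let $V_\ell$ be the basis entering cycle $\ell$, and put $E_\ell=E(V_\ell)$.

**Definition 3** (Unstable schedule)**.** *A schedule is unstable for a variant if there are $\lambda>1$, $K,c>0$ and a symmetric matrix $F$ with the following property. Let $0<\sigma\le c$ and $K\eta\le\sigma$. Then every run of the schedule that has errors $(\eta,\eta)$ and starts within $\eta$ of $X_0\operatorname{chol}(I+\sigma F)$ satisfies*
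$$\|E_\ell\|\ge c\,\sigma\lambda^\ell\qquad\text{whenever }\sigma\lambda^\ell\le c.$$

Only the initial defect is chosen, and the later rounding errors are arbitrary. With $\sigma=K\eta=O(\bar u)$, the loss reaches a level independent of $\bar u$ in $O(\log(1/\bar u))$ cycles. With $\eta=0$, the run stays in the given subspace and violates (4.1) as $\sigma\to0$.

We use a version of the usual passage from linear to nonlinear instability.

**Lemma 4.** *Let $\lambda>1$ and $B\ge1$. Let linear maps $\mathcal L_\ell$ and vectors $F_\ell=\mathcal L_{\ell-1}\cdots\mathcal L_0F$ satisfy*
$$\|\mathcal L_{\ell-1}\cdots\mathcal L_i\|\le B\lambda^{\ell-i},\qquad \lambda^\ell/B\le\|F_\ell\|\le B\lambda^\ell .$$
*For a sequence $E_\ell$, put $b_\ell=\sigma+\sum_{i\le\ell}(\|E_i\|+\eta)$. Suppose that $\|E_0-\sigma F\|\le B(\eta+\sigma^2)$ and*
$$\|E_{\ell+1}-\mathcal L_\ell E_\ell\|\le B(\eta+b_\ell^2)\qquad\text{whenever }b_\ell\le1/B.\tag{4.5}$$
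*Then $\|E_\ell\|\ge\sigma\lambda^\ell/(2B)$ whenever $\sigma\ge K\eta$ and $\sigma\lambda^\ell\le c$, where $K$ and $c$ depend only on $B$ and $\lambda$.*

*Proof.* Suppose $\|E_i-\sigma F_i\|\le\sigma\lambda^i/(2B)$ for $i<\ell$. Then $b_i\le C\sigma\lambda^i\le1/B$ for these $i$, and
$$\|E_\ell-\sigma F_\ell\|\le C\lambda^\ell(\eta+\sigma^2)+C\sum_{i<\ell}\lambda^{\ell-i}(\eta+\sigma^2\lambda^{2i})\le C\sigma\lambda^\ell(K^{-1}+c).$$
For large $K$ and small $c$, this closes the induction. □

**Lemma 5.** *Let $[X,x]$ have orthonormal columns, with $\Theta$ injective on their span, and put $y=(\Theta X)^\dagger\Theta x$. Consider an expansion of $V$ by $w$ with errors $(\eta,\eta)$. Let $\nu$ be the normalized component of $w$ orthogonal to $\operatorname{range}V$. Suppose $\|V-X\|,\|\nu-x\|\le d$, with $d$ and $\eta$ small. Then, with $E=E(V)$,*
$$q=\nu+Vh+O(d\|E\|+\eta),\qquad E([V,q])=\begin{bmatrix}E&h\\h^T&0\end{bmatrix}+O(d\|E\|+\eta),$$
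*where*
$$h=Ey\quad\text{for C},\qquad h=\operatorname{triu}(E)\,y\quad\text{for M}.\tag{4.6}$$

*Proof.* After a positive scaling of $w$, we have $u_*=\nu-V\tilde y$, where $\tilde y=(\Theta V)^\dagger\Theta\nu=y+O(d)$. By (3.1) and (3.2),
$$s=-(I+L)^{-1}(I+E)\tilde y+O(\eta)=-\tilde y-(I+L)^{-1}(E-L)\tilde y+O(\eta).$$
Since $\|E\|=O(d)$, it follows that
$$\rho q=u-Vs=\nu+V(E-L)y+O(d\|E\|+\eta).$$
Now $\nu\perp V$ and (3.3) give $\rho=1+O(d\|E\|+\eta)$. Both formulas follow, with $h=(E-L)y$. □

For a schedule, define linear maps on symmetric $k\times k$ matrices by
$$\mathcal L_\ell E=Z_\ell^T\begin{bmatrix}E&h\\h^T&0\end{bmatrix}Z_\ell,\qquad \mathcal M=\mathcal L_{p-1}\cdots\mathcal L_0,\tag{4.7}$$
where $h$ is given by (4.6) for the basis $Y_\ell$.

**Proposition 1.** *If $\mathcal M$ is diagonalizable over $\mathbb R$ and has spectral radius $\mu>1$, then the schedule is unstable, with $\lambda=\mu^{1/p}$.*

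*Proof.* Let $F$ be a dominant eigenvector of $\mathcal M$. Periodicity gives the assumptions of Lemma 4 on $\mathcal L_\ell$ and $F_\ell$. It remains to prove (4.5).

Put $d_\ell=\|[V_\ell,q_\ell]-Y_\ell\|_F$, so that $d_0=O(\sigma+\eta)$. While $d_\ell$ is small, Lemma 5 gives
$$E_{\ell+1}=\mathcal L_\ell E_\ell+O(d_\ell\|E_\ell\|+\eta).$$
It thus suffices to show $d_\ell\le Cb_\ell$.

Write $e=\|E_\ell\|+\eta$ and $[V',q']=[V_\ell,q_\ell]Y_\ell^TY_{\ell+1}$. This matrix has defect $O(e)$ and lies at Frobenius distance $d_\ell$ from $Y_{\ell+1}$. Since $V_{\ell+1}=V'+O(\eta)$, the vector $q'$ is within $O(e)$ of a unit vector orthogonal to $V_{\ell+1}$.

Among such unit vectors, the one nearest to $x_{\ell+1}$ is the vector $\nu$ of the next expansion. By Lemma 5, $q_{\ell+1}=\nu+O(e)$. Hence
$$\|q_{\ell+1}-x_{\ell+1}\|\le\|q'-x_{\ell+1}\|+O(e),$$
and so $d_{\ell+1}\le d_\ell+O(e)$. Summation gives $d_\ell\le Cb_\ell$ for as long as $b_\ell$ is small. □

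### 4.3 Instability of RGS-L2C and RGS-L2M

Let $\Theta$ have distortion $\epsilon\in(0,1)$ on a subspace $\mathcal U$. Scale $\Theta$ so that the extreme eigenvalues of $(\cdot,\cdot)_\Theta$ on $\mathcal U$ are $1\pm\epsilon$, with unit eigenvectors $x_\pm$. Put
$$x(\phi)=\cos\phi\,x_++\sin\phi\,x_-,\qquad \psi(\phi)=\|x(\phi)\|_\Theta^2=1+\epsilon\cos2\phi .$$
The coefficient of the sketched projection of $x(\phi+\pi/2)$ onto $x(\phi)$ is
$$y(\phi)=\frac{\psi'(\phi)}{2\psi(\phi)}.$$

**Theorem 2.** *If $\epsilon>1/\sqrt2$, then $\mathcal U$ contains a schedule with $k=1$ that is unstable for RGS-L2C.*

*Proof.* Use the bases $[x(\phi),x(\phi+\pi/2)]$. By (4.7), a cycle from $\phi$ to $\phi+\theta$ multiplies the scalar defect by
$$\cos^2\theta+2y(\phi)\cos\theta\sin\theta.\tag{4.8}$$

Start at $\phi_0=-\pi/4$, where $\psi=1$ and $y=\epsilon$. Take one step $\theta_0$ with
$$(\cos\theta_0,\sin\theta_0)=(-\epsilon,1)/\sqrt{1+\epsilon^2}.$$
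Its factor is $-\epsilon^2/(1+\epsilon^2)$. It ends at a point $\phi_1$ with $\psi(\phi_1)=(1-\epsilon^2)/(1+\epsilon^2)$.

Return to $\phi_0$ in $p-1$ equal steps. As $p\to\infty$, the product of their factors tends to
$$\exp\int_{\phi_1}^{\phi_0}2y(\phi)\,d\phi=\frac{\psi(\phi_0)}{\psi(\phi_1)}.$$
Therefore $\mathcal M\to-\epsilon^2/(1-\epsilon^2)<-1$, and Proposition 1 applies for large $p$. □

The limiting factor has the same modulus as the constant $\gamma$ in Lemma 3. The growth also affects angles: at $\phi_0$, the inner product of the two basis vectors is $\epsilon E_\ell$ to first order.

**Theorem 3.** *If $\epsilon>0$ and $\dim\mathcal U\ge3$, then $\mathcal U$ contains a schedule with $k=2$ and period two that is unstable for RGS-L2M, with*
$$\lambda^2\ge\frac12\left(1+\frac1{\sqrt{1-\epsilon^2}}\right).$$

*Proof.* Let $f$ be a unit eigenvector of $(\cdot,\cdot)_\Theta$ on $\mathcal U$ that is orthogonal to $x_\pm$. Take
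$$Y_0=[f,\ x(\phi),\ x(\phi+\pi/2)],\qquad Y_1=[x(\phi+\theta),\ f,\ x(\phi+\theta+\pi/2)].$$
One retained vector moves back and forth, and the two retained vectors change places at every restart. Label the entries of the defect $E_{ff},E_{fx},E_{xx}$.

In cycle 0 the vector $y$ of Lemma 5 is $(0,y(\phi))^T$, so
$$h=y(\phi)\,(E_{fx},E_{xx})^T.$$
In cycle 1 it is $(y(\phi+\theta),0)^T$, and the triangular truncation gives
$$h=y(\phi+\theta)\,(E_{xx},0)^T.$$
Both cycles act diagonally on the three entries. They multiply $E_{fx}$ by $\cos\theta+y(\phi)\sin\theta$ and by $\cos\theta$, respectively. Thus $\mathcal M$ is diagonal and has the eigenvalue
$$\tfrac12\big(1+\cos2\theta+y(\phi)\sin2\theta\big).$$

Choose $(\cos2\phi,\sin2\phi)=(-\epsilon,-\sqrt{1-\epsilon^2})$, so that $y(\phi)=\epsilon/\sqrt{1-\epsilon^2}$, and choose $2\theta=\arcsin\epsilon$. The eigenvalue becomes $\frac12\big(1+(1-\epsilon^2)^{-1/2}\big)>1$. Apply Proposition 1. □

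**Remark** (Changing the sketch)**.** Theorem 1 needs the same sketch throughout. In (4.8), go from $\phi$ to $\phi+\theta$ with a sketch $\Theta_1$ and return with a sketch $\Theta_2$. The product of the two factors is
$$1+2\theta\big(y^{(1)}(\phi)-y^{(2)}(\phi)\big)+O(\theta^2).$$
Unless the two sketched norms are proportional on the plane, this exceeds one for suitable $\phi$ and $\theta$. The proof of Proposition 1 applies unchanged. Hence two alternating sketches of arbitrarily small distortion can make RGS-L2C unstable. In particular, the angle bound $\|Pu_*\|\le\epsilon\|u_*\|$ alone cannot imply Theorem 1.

### 4.4 An example without restarts

In this subsection, constants again depend only on $\epsilon$.

**Theorem 4.** *Let $\sqrt3/2<\epsilon<1$, put $\lambda=(1-\epsilon^2)^{-1/2}-1>1$, and let $m$ be even. There is an $\epsilon$-embedding $\Theta$ for the range of $W=[e_1,\dots,e_m]$ with the following property.*

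*Start RGS-L2C from $\sqrt{1+\sigma}\,e_1$ and expand by $e_2,\dots,e_m$ with errors $(\eta,\eta)$, keeping the basis upper triangular, as floating-point arithmetic does. There are $K,c>0$ such that, if $\sigma>0$ and $\sigma\ge K\eta$, the first $2\ell+2\le m$ columns have loss of orthogonality at least $c\sigma\lambda^\ell$ whenever $\sigma\lambda^\ell\le c$.*

*Proof.* Define $J\in\mathbb R^{m\times m}$ by $Je_1=Je_2=0$ and
$$Je_{2\ell+3}=-Je_{2\ell+4}=\sqrt{\lambda/2}\,(e_{2\ell+1}+e_{2\ell+2}).$$
Then $J^2=0$. In the basis $(e_{2\ell+1}\pm e_{2\ell+2})/\sqrt2$, the matrix $I+J$ is a direct sum of $I_2$ and of blocks
$$\begin{bmatrix}1&\sqrt{2\lambda}\\0&1\end{bmatrix}.$$
These blocks have squared singular values $(1\pm\epsilon)/\sqrt{1-\epsilon^2}$. Hence $\Theta=(1-\epsilon^2)^{1/4}[I+J,\ 0]$ is an $\epsilon$-embedding for the range of $W$.

The exact first pass at step $j$ gives $u_{*j}=(I-J)e_j$. These vectors are $\Theta$-orthogonal and have equal sketched norms. Put $\delta_j=D(u_{*j},u_{*j})$, and let $\omega_j$ be the value of $\omega$ for the first $j$ columns.

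While the $\omega_j$ are small, (3.1) and (4.2) show that each column of the matrix of $D$ in this basis has norm $O(\eta)$ above the diagonal. Thus
$$c|\delta_j|\le\omega_j\le C\sum_{i\le j}(|\delta_i|+\eta).\tag{4.9}$$
For $j=2\ell+3$ and $j=2\ell+4$, we have
$$Pu_{*j}=-Je_j=\mp\sqrt{\lambda/2}\,(u_{*,2\ell+1}+u_{*,2\ell+2}).$$
Lemma 3 then gives
$$\delta_j=-\frac\lambda2(\delta_{2\ell+1}+\delta_{2\ell+2})+O(\eta+\omega_{2\ell+2}^2).$$
Also $(\delta_1,\delta_2)=(\sigma,0)+O(\eta+\sigma^2)$.

By (4.9), Lemma 4 applies to the pairs $(\delta_{2\ell+1},\delta_{2\ell+2})$ with
$$F=\begin{bmatrix}1\\0\end{bmatrix},\qquad \mathcal L_\ell=-\frac\lambda2\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
The lower bound in (4.9) completes the proof. □

Take $\eta=0$ and $\sqrt{1+\sigma}=1+\bar u$. A single error allowed by the standard model then causes a loss independent of $\bar u$ within $O(\log(1/\bar u))$ columns, although $\kappa(W)=1$. So the bound of [1, Theorem 3] does not hold in that model for all $\epsilon<1$.

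## 5 Application to restarted Krylov methods

### 5.1 GMRES-DR

In real arithmetic, the bases of GMRES-DR [1, Algorithm 3] form a run. The expansions use $w=Av_j$. The restart matrix is the orthogonal factor of a small matrix of harmonic Ritz vectors and residual coordinates.

**Corollary 2.** *Run $r$ cycles of GMRES-DR with at most $m$ basis vectors, in the arithmetic of Lemma 2. Use variant C with $\epsilon<1/\sqrt2$, or variant P with $\epsilon<1$. Suppose that the run is $\epsilon$-embedded by one fixed sketch, and that $r\mathfrak p\chi\bar u\le c$ at every expansion. Then throughout the run,*
$$\|I-V^TV\|\le C\,rm\,(n\sqrt m+m^{5/2})\,\bar u .$$

*Proof.* There are at most $rm$ operations, and $e_0=O(n\bar u)$. Apply Lemma 2 and Theorem 1 inductively. □

In exact arithmetic the bases do not depend on $\Theta$, so an oblivious embedding covers all cycles by a union bound. For the computed spaces, the embedding property is a hypothesis. It can be monitored through the singular values of the stored matrix $\Theta V$.

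### 5.2 Implicitly restarted Arnoldi

The schedule of Theorem 3 is built from the sketch. We now show that a Krylov method can generate an unstable schedule from input that is independent of the sketch.

Consider Sorensen's method [15] with two retained vectors and one shift, placed at zero. Its state is a pair $(V,g)$ with $V=[v_1,v_2]$ and $Av_1=Vg$. A cycle expands $V$ by $Av_2$ and obtains $AV=[V,q]H$. It then factors $H=ZR$, where $R$ is upper triangular with positive diagonal, and sets
$$V_+=[V,q]Z,\qquad g_+=R\,Z(1{:}2,1).$$
We allow errors $O(\eta)$ in each of these operations and in the initial relation $Av_1=Vg$.

Let $\alpha=1/4$ and $\beta=\sqrt{15}/4$. Let $G_{ij}(\theta)$ be the rotation of $\mathbb R^3$ that turns $e_i$ toward $e_j$ by the angle $\theta$. Put
$$A_0=G_{12}(\alpha\theta)G_{23}(\beta\theta),\qquad A=\operatorname{diag}(A_0,I_{n-3}).$$
Here $\theta=2\pi/t+O(t^{-3})$ is the solution of $\cos(\alpha\theta/2)\cos(\beta\theta/2)=\cos(\pi/t)$. A computation of the trace shows that $A_0$ is a rotation by $2\pi/t$, so $A^t=I$.

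**Theorem 5.** *Let $\Theta$ have independent $N(0,1/t)$ entries. Let $\pi_t$ be the probability that the iteration above, with RGS-L2M and $X_0=[e_1,e_2]$, is unstable in the sense of Definition 3. Then*
$$\liminf_{t\to\infty}\pi_t\ge\frac7{\sqrt{94}}>0.72 .$$

*Proof.* The matrix $A_0$ is orthogonal and Hessenberg, with positive subdiagonal. In exact arithmetic, the iteration therefore has the bases $Y_\ell=A^\ell[e_1,e_2,e_3]$, of period $t$, and $H=Z_\ell=A_0(:,1{:}2)$.

*Reduction to $\mathcal M$.* Let $r=Av_1-Vg$ and $z=g/\|g\|$. One cycle gives
$$r_+=z_1r+O(\eta),\qquad v_1^+=(Av_1-r)/\|g\|+O(\eta).$$
While $g$ stays near $(\cos\alpha\theta,\sin\alpha\theta)^T$, the number $|z_1|$ is bounded away from one, and so $r=O(\eta)$. Since $A$ is orthogonal, in cycle $\ell$ we have
$$\frac{v_1}{\|v_1\|}=A^\ell e_1+O((\ell+1)\eta),\qquad v_2=\frac{Av_1-g_1v_1}{g_2}+O(\eta).$$
Hence $V_\ell=X_\ell T+O((\ell+1)\eta)$, where $T$ is upper triangular with positive diagonal. Since $T^TT=I+O(b_\ell)$, we get $V_\ell=X_\ell+O(b_\ell)$.

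It follows that $g,\nu,H,Z$ and $g_+$ are within $O(b_\ell)$ of their exact values. This closes the induction while $b_\ell$ is small. Lemma 5 now gives (4.5). By Lemma 4, it suffices to show that $\mathcal M$ has distinct real eigenvalues and spectral radius greater than one.

*A continuous limit.* Let $I+\Gamma$ be the Gram matrix of the first three columns of $\Theta$. We have
$$A_0=I+\theta\Omega+O(\theta^2),\qquad \Omega=\begin{bmatrix}0&-\alpha&0\\\alpha&0&-\beta\\0&\beta&0\end{bmatrix}.$$
Put $a_i(\varphi)=e^{\varphi\Omega}e_i$. Let $y(\varphi)\in\mathbb R^2$ be the vector of Lemma 5 for the basis $[a_1,a_2,a_3]$, so that
$$y_i=a_i^T\Gamma a_3+O(\|\Gamma\|^2).$$
Up to $O(\theta^2)$, the map (4.7) is an Euler step for the system
$$\dot E_{11}=2\alpha E_{12},\qquad \dot E_{22}=-2\alpha E_{12}+2\beta y_2E_{22},$$
$$\dot E_{12}=\alpha(E_{22}-E_{11})+\beta(y_1E_{11}+y_2E_{12}).$$
Let $\Phi$ be the flow of this system over $[0,2\pi]$. Then $\mathcal M=\Phi+O(1/t)$, with an absolute constant for $\|\Gamma\|\le1/2$.

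Put $\xi=(E_{11}+E_{22})/2$ and $\zeta=(E_{11}-E_{22})/2+iE_{12}$. Then
$$\dot\xi=\beta y_2E_{22},\qquad \dot\zeta=\Big(-\frac i2+\beta y_2+\frac{i\beta}2y_1\Big)\zeta+\frac{i\beta}2y_1\bar\zeta+\beta(iy_1-y_2)\xi .$$
For $\Gamma=0$, the flow is $\Phi_0(\xi,\zeta)=(\xi,-\zeta)$. We show that the term in $\bar\zeta$ splits the double eigenvalue $-1$, as in classical parametric resonance.

*First-order perturbation.* Use the orthonormal basis
$$f_0=(\beta,0,\alpha)^T,\qquad f_1=(\alpha,0,-\beta)^T,\qquad f_2=e_2,$$
and write $\Gamma_{ij}=f_i^T\Gamma f_j$. With $f=\cos\varphi\,f_1+\sin\varphi\,f_2$, we have
$$a_1=\beta f_0+\alpha f,\qquad a_2=\dot f,\qquad a_3=\alpha f_0-\beta f.$$
Let $\langle\cdot\rangle$ denote the mean over a period. Then $\langle a_2^T\Gamma a_3\rangle=0$, and
$$c_0:=\langle a_1^T\Gamma a_3\rangle=\frac{\sqrt{15}}{16}\Big(\Gamma_{00}-\frac{\Gamma_{11}+\Gamma_{22}}2\Big),$$
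$$c_1:=\langle e^{i\varphi}a_1^T\Gamma a_3\rangle=-\frac7{16}(\Gamma_{01}+i\Gamma_{02}).$$

Variation of constants gives $\Phi=\Phi_0(I+\mathcal B)+O(\|\Gamma\|^2)$, where $\mathcal B$ is linear in $\Gamma$. The block of $\mathcal B$ on the $\zeta$-plane is
$$\zeta\mapsto i\pi\beta(c_0\zeta+c_1\bar\zeta).$$
This real-linear map has trace zero, and its square is $\pi^2\beta^2(|c_1|^2-c_0^2)I$.

Fix $B$, and suppose that
$$\|\Gamma\|\le B/\sqrt t,\qquad |c_1|^2-c_0^2\ge1/(Bt).\tag{5.1}$$
First-order perturbation of the semisimple eigenvalue $-1$ shows that $\mathcal M$ has the eigenvalues
$$-1\pm\pi\beta\sqrt{|c_1|^2-c_0^2}+O(1/t),$$
with a constant depending only on $B$, and a third eigenvalue near $1$. For large $t$ their real parts are distinct, so all three are real. One of them is less than $-1$.

*The probability.* By the central limit theorem,
$$\sqrt t\,\Big(\Gamma_{00}-\frac{\Gamma_{11}+\Gamma_{22}}2,\ \Gamma_{01},\ \Gamma_{02}\Big)$$
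converges in law to independent centered normal variables $\gamma_0,\gamma_1,\gamma_2$ with variances $3,1,1$. Also $\sqrt t\,\|\Gamma\|$ is bounded in probability. Letting $t\to\infty$ and then $B\to\infty$ in (5.1), we obtain
$$\liminf_{t\to\infty}\pi_t\ge\Pr\{49(\gamma_1^2+\gamma_2^2)>15\gamma_0^2\}=\mathbb E\,e^{-15\gamma_0^2/98}=\Big(1+\frac{45}{49}\Big)^{-1/2}=\frac7{\sqrt{94}}.\qquad\square$$

The growth in this example is slow, since the spectral radius of $\mathcal M$ exceeds one by an amount of order $t^{-1/2}$. The constants in Definition 3 also depend on $t$ and $\Theta$. Still, the distortion tends to zero as $t$ grows, so on the same input Theorem 1 applies to RGS-L2C with probability tending to one.

## 6 Conclusion

For a fixed sketch and arbitrary restarts, the distortion thresholds of RGS-L2M, RGS-L2C and RGS-L2P are $0$, $1/\sqrt2$ and $1$. When retained vectors are reused without being orthonormalized again, the analysis favors the classical pass, Pythagorean normalization, and one sketch for all cycles.

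Two questions remain open. Our unstable examples do not use the harmonic Ritz selection of GMRES-DR, so we have not shown that this particular rule triggers the instability. Without restarts, we have located the threshold of RGS-L2C only within $[1/\sqrt2,\sqrt3/2]$.
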